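\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newcommand{\one}{\mathbf{1}}
\newcommand{\x}{\bm{x}}
\newcommand{\w}{\bm{w}}
\newcommand{\vleft}{\bm{v}_{\mathrm{left}}}
\newcommand{\tave}{\tau_{\mathrm{ave}}}
\newcommand{\tapp}{\tau_{\mathrm{app}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\rate}{rate}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{When and How Fast Appraisal Networks with Influence\\ Achieve Collective Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the assign/appraise/influence model of team learning due to Mei, Friedkin, Lewis and Bullo. Their convergence theorem assumes a conjecture: positive initial appraisals stay bounded away from zero. We prove the conjecture, with an explicit bound, for all observation networks and all time scales. For a fixed observation network with a globally reachable node, we deduce that every irreducible initial appraisal matrix converges exponentially to the true skill levels. We compute a rate that holds for all such matrices and is exact for almost all of them. If the fixed network has no globally reachable node, learning fails from almost every initial state, and we exhibit a five-member team that neither settles nor agrees from a set of initial states of positive measure. We also characterize the time-varying observation networks for which learning is uniformly exponential. Throughout, performance is a common, continuously differentiable function of skill per workload with positive derivative; concavity is not needed.
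\end{abstract}

\noindent\textbf{\textit{Index terms:}} collective learning, appraisal networks, influence networks, matrix Riccati equation, consensus, convergence rate

\section{Introduction}

\subsection{Motivation and problem description}
A team can divide its work well only if it finds out how able its members are. Mei, Friedkin, Lewis and Bullo~\cite{MFLB} proposed a mechanism by which this happens without a manager. Work is divided according to centrality in a network of mutual appraisals. Each member compares her performance with that of the colleagues she observes and revises her self-appraisal. Meanwhile the members average their appraisals, using those same appraisals as weights. The team achieves \emph{collective learning} if every member's appraisals tend to the true relative skill levels.

The difficulty in analyzing this mechanism is that a member's response to feedback is proportional to her self-appraisal. If self-appraisals could decay to zero, feedback might lose its effect before the team had learned. We show that this does not happen, and then determine when the team learns and how quickly.

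\subsection{Literature review}
The model of~\cite{MFLB} combines transactive memory systems~\cite{WGH} with DeGroot averaging~\cite{DeGroot}. Our statement numbers and comparisons refer to the arXiv version of~\cite{MFLB}. Its Theorem~7 gives collective learning when the observation network is fixed and has a globally reachable node and the initial appraisal matrix is positive (or primitive, by its Lemma~5). That theorem provides no rate, and it is conditional on Conjecture~6 of the same paper, which asserts a positive lower bound on all appraisals, uniform in time. The conjecture is supported there by simulation and by a sufficient condition (Lemma~9), which requires opinion exchange to be fast enough relative to feedback, with a threshold depending on the initial state.

We know of no earlier proof of the conjecture. The closest later work changes the model. Huang et al.~\cite{HPMB} prove learning results for replicator-type appraisal updates coupled with a dynamic workload, without averaging of appraisals. De~Pasquale and Valcher~\cite{DV} let the skills themselves evolve.

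We borrow several tools. The replicator form of the assignment and the function $V$ in~\eqref{eq:V} come from~\cite{MFLB}. Solving a matrix Riccati equation as a quotient is classical~\cite{Reid}, and was applied to models of social balance in~\cite{MKKS,TVD}. Exponential consensus under joint connectivity is due to Moreau~\cite{Moreau}. Our almost-everywhere statements use the cone argument from the stable manifold theorem~\cite{Shub}.

\subsection{Contribution}
Firstly, we prove Conjecture~6 of~\cite{MFLB} (Theorem~\ref{thm:bound}). The key observation is that the appraisal matrix at any time can be written in terms of a resolvent of the initial appraisal Laplacian. Past feedback enters this formula only through two diagonal matrices. Their entries are controlled by the initial mismatch between workloads and skills, however strong the feedback is.

Secondly, we replace Theorem~7 of~\cite{MFLB} by an unconditional and sharp result (Theorem~\ref{thm:main}). For a fixed observation network, a globally reachable node is necessary and sufficient for learning from all irreducible initial matrices, at any pair of time scales. Convergence is then exponential, with an explicit rate that is exact for almost every initial matrix.

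Thirdly, we treat observation networks outside the scope of that theorem. For time-varying networks we give a necessary and sufficient condition for uniform exponential learning (Theorem~\ref{thm:switch}). For fixed networks without a globally reachable node, we show that appraisals still converge to a consensus under power-law performance, but need not do so under general concave performance (Theorem~\ref{thm:fail}).

\subsection{Organization}
Section~\ref{sec:setup} recalls the model, and Section~\ref{sec:main} states the lower bound and the main theorem. Section~\ref{sec:var} deals with time-varying and insufficient observation, and Section~\ref{sec:disc} concludes. The theorems are proved in the Appendix.

\subsection{Preliminaries}
The graph $G(B)$ of a non-negative matrix $B$ has an edge $(i,k)$ when $b_{ik}>0$. A node is \emph{globally reachable} if every other node has a directed path to it. A \emph{sink} is a strongly connected component that no edge leaves. A graph has a globally reachable node if and only if it has exactly one sink. Zero is an eigenvalue of the Laplacian $\diag(B\one)-B$ with multiplicity equal to the number of sinks, and all other eigenvalues have positive real part~\cite[Chapter~6]{Bullo}.

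An \emph{averaging system} with weights $B(t)$ is a linear system
\begin{equation}\label{eq:avg}
\dot v_i=\sum_k b_{ik}(t)(v_k-v_i),
\end{equation}
where $B(t)$ is non-negative and piecewise continuous. Its transition matrices are row-stochastic. Hence $\max_i v_i$ does not increase and $\min_i v_i$ does not decrease. We write $\osc(\bm v)=\max_i v_i-\min_i v_i$.

For a vector- or matrix-valued function $h(t)$, let
\[
\rate(h)=-\limsup_{t\to\infty}\frac1t\log\|h(t)\|.
\]
We say that $h\to0$ \emph{exponentially} if $\rate(h)>0$.

\section{Problem Set-up}\label{sec:setup}

\subsection{Model assumptions and notations}
\emph{a) Team and performance:} There are $n\ge2$ members. Their skill levels $\x$ and their workloads $\w$ are positive vectors whose entries sum to one.

\begin{assumption}[Individual performance]\label{as:f}
The performance of member $i$ is $p_i(\w)=f(x_i/w_i)$, where $f:(0,\infty)\to\mathbb R$ is continuously differentiable and $f'>0$.
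\end{assumption}

In~\cite{MFLB}, $f$ is concave, continuously differentiable and increasing. We read ``increasing'' strictly, since a constant $f$ gives no feedback. Such an $f$ has $f'>0$, so Assumption~\ref{as:f} is weaker.

\emph{b) Appraisals and assignment:} The entry $a_{ij}$ of the matrix $A$ is the appraisal of member $j$ by member $i$.

\begin{assumption}[Assignment rule]\label{as:w}
The assignment is $\w=\vleft(A)$, the unique positive vector with $\w^\top A=\w^\top$ and $\w^\top\one=1$.
\end{assumption}

Among row-stochastic matrices, this rule is defined exactly on the set $\mathcal A$ of irreducible ones. ``Almost every'' refers to $n(n-1)$-dimensional Lebesgue measure on $\mathcal A$.

\emph{c) Observation:} Each member compares herself with a weighted average of the team.

\begin{assumption}[Feedback signal]\label{as:M}
The feedback vector is $\bm\phi=(I-M)\bm p(\w)$, where $M=M(t)$ is row-stochastic and piecewise continuous in $t$.
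\end{assumption}

The graph $G(M)$ is the \emph{observation network}. We call it \emph{fixed} if $M$ is constant, as it is in~\cite{MFLB}. Assumptions~\ref{as:f}--\ref{as:M} are in force throughout. Table~\ref{tab} collects further notation.

\begin{table}[ht]
\caption{Notation}\label{tab}
\centering
\begin{tabular}{rl}
\toprule
$\succ,\ \succeq$ & entry-wise inequalities\\
$\one,\ I,\ \bm e_j$ & all-ones vector, identity matrix, $j$-th basis vector\\
$\tave,\ \tapp$ & time scales of opinion exchange and of feedback\\
$\alpha,\ \beta$ & $1/\tave$ and $1/\tapp$\\
$\bm d,\ D$ & $d_i=\beta a_{ii}\phi_i$ and $D=\diag(\bm d)$\\
$x_{\min}$ & $\min_i x_i$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Model description and problem statement}
For arbitrary $\tave,\tapp>0$, the \emph{assign/appraise/influence dynamics} of~\cite{MFLB} is
\begin{equation}\label{eq:dyn}
\dot A=\alpha(A^2-A)+D(I-A),\qquad d_i=\beta a_{ii}\phi_i,\qquad \w=\vleft(A).
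\end{equation}
The team reaches \emph{appraisal consensus} if $a_{ij}(t)-a_{kj}(t)\to0$ for all $i,j,k$. It achieves \emph{collective learning} if $A(t)\to\one\x^\top$, in which case also $\w(t)\to\x$. We measure the mismatch between workloads and skills by
\begin{equation}\label{eq:V}
V(t)=\log\frac{\max_k w_k(t)/x_k}{\min_k w_k(t)/x_k},
\end{equation}
and we attach three constants to the initial state:
\[
\gamma_0=e^{V(0)},\qquad \Phi_0=f(\gamma_0)-f(1/\gamma_0),\qquad \kappa_0=\min_{i,j}\frac{a_{ij}(0)}{x_j}\in[0,1].
\]

\section{Dynamical Behavior of the Assign/Appraise/Influence Dynamics}\label{sec:main}

\subsection{Finite-time properties and lower bound on the appraisals}
The first theorem gives global existence and the representation on which the paper rests.

\begin{theorem}[Finite-time properties]\label{thm:finite}
Consider the dynamics~\eqref{eq:dyn} with any observation network, fixed or not. For every $A(0)\in\mathcal A$,
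\begin{enumerate}
\item there is a unique solution on $[0,\infty)$; it is row-stochastic, and $A(t)\succ0$ for all $t>0$;
\item with $L_0=I-A(0)$,
\begin{equation}\label{eq:rep}
I-A(t)=e^{\alpha t}\,U(t)^{-1}L_0\big(I+\Gamma(t)L_0\big)^{-1},
\end{equation}
where $U$ and $\Gamma$ are the diagonal matrices with entries
\[
u_i(t)=\exp\int_0^t d_i(s)\,ds,\qquad g_i(t)=\int_0^t\frac{\alpha e^{\alpha s}}{u_i(s)}\,ds;
\]
\item $\dot w_i=w_i\big(d_i-\sum_k w_kd_k\big)$, the function $V$ is non-increasing, $\x/\gamma_0\preceq\w(t)\preceq\gamma_0\x$, and $|\phi_i|\le\Phi_0$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:finite} for the proof. Estimating the inverse in~\eqref{eq:rep} from below gives the next result.

\begin{theorem}[Uniform lower bound on the appraisals]\label{thm:bound}
Consider the dynamics~\eqref{eq:dyn} with any observation network, fixed or not. For every row-stochastic $A(0)\succ0$ and all $t\ge0$,
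\begin{enumerate}
\item the appraisals of others satisfy
\begin{equation}\label{eq:off}
a_{ij}(t)\ \ge\ \frac{x_j}{\gamma_0^2}\cdot\frac{\kappa_0e^{\alpha t}}{\gamma_0+\kappa_0(e^{\alpha t}-1)}\ \ge\ \frac{\kappa_0}{\gamma_0^3}\,x_j\qquad(i\ne j);
\end{equation}
\item the whole matrix satisfies
\[
A(t)\succeq\kappa_*\one\x^\top,\qquad\text{where}\quad\kappa_*=\frac{\kappa_0}{\gamma_0^3\,(1+\Phi_0\tave/\tapp)}.
\]
\end{enumerate}
In particular, Conjecture~6 of~\cite{MFLB} is true: all appraisals exceed $\kappa_*x_{\min}/2$ at all times.
\end{theorem}

See Appendix~\ref{app:bound} for the proof. By Theorem~\ref{thm:finite}(i), the result applies to any $A(0)\in\mathcal A$ once the clock is restarted at a positive time.

\begin{remark}[Sharpness]\upshape
The first inequality in~\eqref{eq:off} is an equality when $A(0)=(1-\kappa_0)I+\kappa_0\one\x^\top$. In that case $\gamma_0=1$ and $A(t)=(1-k)I+k\one\x^\top$ with $\dot k=\alpha k(1-k)$.

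The order $\tapp/\tave$ of $\kappa_*$ under fast feedback cannot be improved in general. Take $n=2$, $\x=(0.9,0.1)^\top$, $M=\one\bm e_1^\top$ and $A(0)=\frac12\one\one^\top$. Then $d_1=0$ and $\dot a_{12}\ge-\alpha a_{12}$. On $[0,\tave]$ this gives $a_{12}>1/6$ and $w_2=a_{12}/(a_{12}+a_{21})>1/7$, so $\phi_2\le-c$ with $c=f(1)-f(0.7)>0$. Hence $\dot a_{22}\le(1-a_{22})(\alpha-c\beta a_{22})$ on this interval. If $c\beta\ge2\alpha$, it follows that $a_{22}(\tave)\le\alpha/(c\beta)+e^{-c\beta/(2\alpha)}=O(\tapp/\tave)$.
\end{remark}

\subsection{Asymptotic behavior}
Suppose that $G(M)$ is fixed and has a globally reachable node. The Laplacian $\diag(\x)(I-M)$ then has $n-1$ nonzero eigenvalues. Let $\lambda>0$ be the smallest of their real parts, and put
\[
\rho_w=\frac{f'(1)\,\lambda}{\tapp},\qquad \rho=\min\Big\{\frac1{\tave},\ \rho_w\Big\}.
\]
The following is our main result.

\begin{theorem}[Condition for and rate of collective learning]\label{thm:main}
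Consider the dynamics~\eqref{eq:dyn} with a fixed observation network and any $\tave,\tapp>0$.
\begin{enumerate}
\item If $G(M)$ has a globally reachable node, then the team achieves collective learning from every $A(0)\in\mathcal A$, and
\[
\rate(\w-\x)\ge\rho_w,\qquad \rate(A-\one\x^\top)\ge\rho.
\]
\item Under the same condition, $\rate(A-\one\x^\top)=\rho$ for almost every $A(0)$.
\item If $G(M)$ has no globally reachable node, then for almost every $A(0)$ the assignment $\w(t)$ does not converge to $\x$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:main} for the proof. ``Almost every'' cannot be replaced by ``every'' in (ii) or (iii), because $\one\x^\top$ is always an equilibrium.

\section{Model Variations: Time-Varying and Insufficient Observation}\label{sec:var}

\emph{a) Time-varying observation:} Members may observe different colleagues at different times. For $T,\delta>0$, let $G_{t,T,\delta}$ be the graph with an edge $(i,k)$ when $\int_t^{t+T}m_{ik}(s)\,ds\ge\delta$. The joint connectivity familiar from linear consensus~\cite{Moreau} turns out to be the exact condition for~\eqref{eq:dyn}.

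\begin{theorem}[Time-varying observation networks]\label{thm:switch}
Consider the dynamics~\eqref{eq:dyn} with any $\tave,\tapp>0$. The following are equivalent:
\begin{enumerate}
\item there are $T,\delta>0$ such that $G_{t,T,\delta}$ has a globally reachable node for every $t\ge0$;
\item for every $\kappa\in(0,1)$ there are $C,\mu>0$ such that every solution started at a time $t_0\ge0$ from a row-stochastic $A(t_0)\succeq\kappa\one\x^\top$ satisfies $\|A(t)-\one\x^\top\|\le Ce^{-\mu(t-t_0)}$ for all $t\ge t_0$.
\end{enumerate}
When they hold, $A(t)\to\one\x^\top$ exponentially for every $A(0)\in\mathcal A$.
\end{theorem}

See Appendix~\ref{app:switch} for the proof. The theorem also covers piecewise continuous individual sensitivities $\sigma_i(t)\in[0,1]$ to feedback: replace $M$ by $I-\diag(\bm\sigma)(I-M)$.

\emph{b) Insufficient observation:} In the example without a globally reachable node simulated in~\cite[Figure~5]{MFLB}, the appraisals converge to a wrong limit. We show that they always converge under power-law performance, and that other concave functions allow a more severe failure.

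\begin{theorem}[Arbitrary fixed observation networks]\label{thm:fail}
Consider the dynamics~\eqref{eq:dyn} with a fixed observation network and $A(0)\in\mathcal A$.
\begin{enumerate}
\item If $i$ and $k$ lie in the same sink of $G(M)$, then $w_i(t)/w_k(t)\to x_i/x_k$ exponentially.
\item If every node lies in a sink, or if $f(s)=s^\theta$ with $\theta>0$, then $A(t)\to\one\w^{*\top}$ exponentially, for an assignment $\w^*\succ0$ that depends on $A(0)$ and satisfies $M\bm p(\w^*)=\bm p(\w^*)$.
\item For $n=5$ there are $\x$, $M$ and a concave, strictly increasing, continuously differentiable $f:[0,\infty)\to[0,\infty)$ with the following property. For all $\tave,\tapp>0$ there is $\epsilon>0$ such that, for almost every $A(0)$ with $|w_1(0)/w_2(0)-1|<\epsilon$, the assignment has no limit and the team does not reach appraisal consensus.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:fail} for the proof and the explicit example.

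\section{Further Discussion and Conclusion}\label{sec:disc}

\subsection{Limits on the speed of learning}
Let $G(M)$ be fixed and have a globally reachable node. By Theorem~\ref{thm:main}, the guaranteed asymptotic rate $\rho_w$ of the assignment does not depend on the speed of opinion exchange. Faster exchange raises the rate $\rho$ of the appraisals only until $1/\tave=\rho_w$.

Team size also limits the rate. Taking the trace of $\diag(\x)(I-M)$ gives $(n-1)\lambda\le\sum_ix_i(1-m_{ii})\le1$, and so
\[
\rho\le\rho_w\le\frac{f'(1)}{(n-1)\,\tapp}.
\]
The second inequality is an equality for equal skills and $M=(\one\one^\top-I)/(n-1)$. Thus, for given $f$ and $\tapp$, the time constant $1/\rho$ grows at least linearly in $n$, however observation is organized.

\subsection{Conclusion}
Positive appraisals in the assign/appraise/influence dynamics stay uniformly positive. As a result, whether a team learns from all initial states depends on its fixed observation network alone, and the time scales affect only how fast it does so. The representation~\eqref{eq:rep} uses DeGroot averaging at a common speed, and our bounds on $U$ and $\Gamma$ use the eigenvector assignment and a common performance function. We make no claim about the in-degree and Friedkin--Johnsen variations simulated in~\cite{MFLB}.

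\appendix
\section{Appendix}

\subsection{Proof for Theorem~\ref{thm:finite}}\label{app:finite}
\emph{Local existence.} In the affine space $\{A:A\one=\one\}$, let $\mathcal O$ be the open set on which $I-A+\one\one^\top$ is invertible and $\w^\top:=\one^\top(I-A+\one\one^\top)^{-1}$ is positive. On $\mathcal O$ we have $\w^\top\one=1$, and $\w$ spans the left kernel of $I-A$. By the Perron--Frobenius theorem, $\mathcal A\subset\mathcal O$, and $\w=\vleft(A)$ on $\mathcal A$. The right-hand side of~\eqref{eq:dyn} is continuously differentiable in $A\in\mathcal O$ and has zero row sums. So there is a unique maximal solution in $\mathcal O$, defined on some $[0,t_{\max})$.

\emph{The representation.} Along this solution, $L=I-A$ satisfies
\begin{equation}\label{eq:ric}
\dot L=(\alpha I-D(t))L-\alpha L^2,\qquad L(0)=L_0.
\end{equation}
We regard $D(t)$ as a given function of time. The matrix $P=(I+\Gamma)^{-1}\Gamma A(0)$ is non-negative with row sums below one, and $I+\Gamma L_0=(I+\Gamma)(I-P)$. Hence
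\[
R:=(I+\Gamma L_0)^{-1}=\sum_{k\ge0}P^k(I+\Gamma)^{-1}
\]
exists. For $t>0$ the matrix $P$ is irreducible, so $R\succ0$.

Put $\tilde L=e^{\alpha t}U^{-1}L_0R$. Since $\dot\Gamma=\alpha e^{\alpha t}U^{-1}$, we have $\dot R=-R\dot\Gamma L_0R=-\alpha R\tilde L$. Together with $\dot U=DU$, this shows that $\tilde L$ solves~\eqref{eq:ric}. By uniqueness $L=\tilde L$, which is~\eqref{eq:rep}.

\emph{Positivity.} From $\Gamma L_0R=I-R$ we obtain
\begin{equation}\label{eq:entry}
a_{ij}(t)=\frac{e^{\alpha t}}{u_i(t)g_i(t)}\,r_{ij}(t)>0\qquad(i\neq j,\ t>0).
\end{equation}
The diagonal entries satisfy
\begin{equation}\label{eq:diag}
\dot a_{ii}=\alpha\sum_{k\ne i}a_{ik}a_{ki}+(1-a_{ii})(\beta\phi_i-\alpha)\,a_{ii}.
\end{equation}
Read this as a linear equation for $a_{ii}$ with the locally bounded coefficient $(1-a_{ii})(\beta\phi_i-\alpha)$. Its forcing is positive for $t>0$, so $a_{ii}(t)>0$ for $t>0$. Thus $A(t)$ is row-stochastic and positive on $(0,t_{\max})$.

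\emph{The assignment.} Let $\bm y=U\w(0)$. By~\eqref{eq:rep}, $\bm y^\top L=e^{\alpha t}\w(0)^\top L_0R=0$, so $\w=\bm y/\one^\top\bm y$. As $\dot y_i=d_iy_i$, the equation for $\dot w_i$ follows.

Put $\eta_i=\log(y_i/x_i)$, so that $V=\osc(\bm\eta)$. Let $h_{ik}>0$ be the mean of $v\mapsto e^vf'(e^v)$ over the interval between $\log(x_i/w_i)$ and $\log(x_k/w_k)$, or its value there if the endpoints coincide. Then $p_i-p_k=h_{ik}(\eta_k-\eta_i)$, and therefore
\begin{equation}\label{eq:eta}
\dot\eta_i=d_i=\sum_kb_{ik}(\eta_k-\eta_i),\qquad b_{ik}=\beta a_{ii}m_{ik}h_{ik}\ge0.
\end{equation}
This is an averaging system, so $V$ is non-increasing. Moreover, if $z_-$ and $z_+$ are the minimum and maximum of $w_k(0)/x_k$, then
\begin{equation}\label{eq:y}
z_-x_i\le y_i(t)\le z_+x_i,\qquad z_+/z_-=\gamma_0.
\end{equation}
Summing gives $\one^\top\bm y\in[z_-,z_+]$. Hence $w_i/x_i\in[1/\gamma_0,\gamma_0]$ and $|\phi_i|\le\Phi_0$.

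\emph{Global existence.} Suppose $t_{\max}<\infty$. Since $\bm d$ and $\dot A$ are bounded, $A(t)$ has a row-stochastic limit at $t_{\max}$, and $u_i,g_i$ have finite positive limits. By~\eqref{eq:entry}, the limit matrix has positive off-diagonal entries. It thus lies in $\mathcal A\subset\mathcal O$, contradicting maximality.\qed

\subsection{Proof for Theorem~\ref{thm:bound}}\label{app:bound}
The claims are immediate at $t=0$. Fix $t>0$, and set $E=e^{\alpha t}-1$ and $c_i=Ew_i(0)/g_i(t)$. Then
\[
\frac1{c_i}=\frac1E\int_0^t\frac{\alpha e^{\alpha s}}{y_i(s)}\,ds,
\]
so $c_i$ is a weighted harmonic mean of the past values of $y_i$. By~\eqref{eq:y},
\begin{equation}\label{eq:c}
z_-x_i\le c_i\le z_+x_i,\qquad g_i=\frac{Ey_i(0)}{c_i}\ge\frac E{\gamma_0},\qquad u_ig_i=\frac{Ey_i(t)}{c_i}\le E\gamma_0.
\end{equation}
Also $\bm c^\top\Gamma L_0=E\w(0)^\top L_0=0$, which gives $\bm c^\top R=\bm c^\top$.

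Fix a column $j$ of $R$. Let $r=r_{lj}>0$ be its smallest entry, and put $\nu=\kappa_0/\gamma_0\le1$. The $(l,j)$ entry of $(I+\Gamma L_0)R=I$ is non-negative, so
\[
r\ge\sum_kg_la_{lk}(0)\,(r_{kj}-r).
\]
Every difference $r_{kj}-r$ is non-negative, and~\eqref{eq:c} gives $g_la_{lk}(0)\ge E\nu x_k\ge E\nu c_k/z_+$. Using $\bm c^\top R=\bm c^\top$ and $\bm c^\top\one\le z_+$, we find
\[
r\ge\frac{E\nu}{z_+}\sum_kc_k(r_{kj}-r)=\frac{E\nu}{z_+}\big(c_j-r\,\bm c^\top\one\big)\ge E\nu\Big(\frac{x_j}{\gamma_0}-r\Big).
\]
Therefore $r\ge\frac{E\nu}{1+E\nu}\cdot\frac{x_j}{\gamma_0}$. By~\eqref{eq:entry} and~\eqref{eq:c}, for $i\ne j$,
\[
a_{ij}(t)\ge\frac{e^{\alpha t}}{E\gamma_0}\,r\ge\frac{x_j}{\gamma_0^2}\cdot\frac{\nu e^{\alpha t}}{1+E\nu}\ge\frac{\nu x_j}{\gamma_0^2}.
\]
This proves (i).

For (ii), insert (i) into~\eqref{eq:diag} and use $\sum_{k\ne i}a_{ik}=1-a_{ii}$ and $\phi_i\ge-\Phi_0$:
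\[
\dot a_{ii}\ge(1-a_{ii})\Big(\frac{\alpha\kappa_0x_i}{\gamma_0^3}-(\alpha+\beta\Phi_0)a_{ii}\Big)=(\alpha+\beta\Phi_0)(1-a_{ii})(\kappa_*x_i-a_{ii}).
\]
The right-hand side is positive whenever $a_{ii}<\kappa_*x_i$, and $a_{ii}(0)\ge\kappa_0x_i\ge\kappa_*x_i$. Hence $a_{ii}(t)\ge\kappa_*x_i$ for all $t$.\qed

\subsection{Proof for Theorem~\ref{thm:main}}\label{app:main}
We need four lemmas. The first is standard; its part (i) is a version of~\cite[Theorem~1]{Moreau}, proved here to keep track of the constants.

\begin{lemma}[Averaging systems]\label{lem:avg}
Let $\bm v$ solve~\eqref{eq:avg}, where the row sums of $B(t)$ are at most $\bar b$.
\begin{enumerate}
\item Suppose that, for every $t\ge0$, the graph of pairs $(i,k)$ with $\int_t^{t+T}b_{ik}\ge\delta$ has a globally reachable node. Then $\osc(\bm v(t))\le Ce^{-\mu t}\osc(\bm v(0))$, where $C,\mu>0$ depend only on $n,T,\delta,\bar b$. All $v_i$ converge exponentially to a common limit.
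\item Suppose that $B(t)\succeq\underline bM$ with $\underline b>0$ and $M$ fixed. If $v_i\to0$ exponentially for all $i$ in the sinks of $G(M)$, then $\bm v\to0$ exponentially.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $e^{\bar bt}\bm v$ solves a linear system whose matrix dominates $B(t)$ entry-wise. By the Peano--Baker series, the transition matrix $\Psi$ of~\eqref{eq:avg} over $[t,t+T]$ satisfies $\Psi\succeq e^{-\bar bT}(I+\int_t^{t+T}B)$. In case (ii) it also satisfies $\Psi\succeq e^{-\bar bT}\exp(\underline bTM)$.

(i) The entries of $\Psi$ on the diagonal and on the edges of the graph are at least $\epsilon=e^{-\bar bT}\min\{1,\delta\}$. Among $n^2$ consecutive windows of length $T$, some node $s$ is globally reachable in at least $n$. Let $N_l$ be the set of $i$ for which the $(i,s)$ entry of the transition matrix over the first $l$ windows is at least $\epsilon^l$. Then $N_0=\{s\}$ and $N_{l-1}\subseteq N_l$. If $s$ is globally reachable in window $l$ and $N_{l-1}$ is not the whole node set, some edge enters $N_{l-1}$ from outside, and the inclusion is strict. So $N_{n^2}$ contains every node, and the $n^2$ windows multiply $\osc(\bm v)$ by at most $1-\epsilon^{n^2}$. The last claim holds because the intervals $[\min_iv_i,\max_iv_i]$ are nested.

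(ii) Take $T=1$. Every node lies in a sink or has a path to one. So each row of $\Psi$ puts weight at least some fixed $\epsilon>0$ on the union $N$ of the sinks. Hence $\|\bm v(t+1)\|_\infty\le(1-\epsilon)\|\bm v(t)\|_\infty+\max_{i\in N}|v_i(t)|$, and the claim follows by iteration.
\end{proof}

\begin{lemma}[Estimates along a trajectory]\label{lem:est}
Let $A(0)\succ0$, with any observation network. Put
\[
\underline b=\beta\kappa_*x_{\min}\min_{1/\gamma_0\le s\le\gamma_0}sf'(s),\qquad \bar b=\beta\max_{1/\gamma_0\le s\le\gamma_0}sf'(s).
\]
\begin{enumerate}
\item The weights in~\eqref{eq:eta} satisfy $\underline bM\preceq B\preceq\bar bM$. Moreover, $\|\bm d\|_\infty\le\bar bV$ and $\|\w-\x\|_\infty\le\gamma_0V$.
\item If $\kappa>0$ and $A(t)\succeq\kappa\one\x^\top$ for all $t\ge t_1$, then for all $i,j$ and $t\ge t_1$,
\[
|a_{ij}(t)-w_j(t)|\le e^{-\alpha\kappa(t-t_1)}+2\int_{t_1}^te^{-\alpha\kappa(t-s)}\|\bm d(s)\|_\infty\,ds.
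\]
One may always take $t_1=0$ and $\kappa=\kappa_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from~\eqref{eq:eta}, Theorems~\ref{thm:finite}(iii) and~\ref{thm:bound}(ii), and $|w_i/x_i-1|\le e^V-1\le\gamma_0V$.

For (ii), the column $\bm v=A\bm e_j$ satisfies $\dot{\bm v}=\alpha(A-I)\bm v+D(\bm e_j-\bm v)$. At an index $i$ where $v_i$ is largest, $\sum_ka_{ik}(v_k-v_i)\le\kappa(\x^\top\bm v-v_i)$. The reverse inequality holds where $v_i$ is smallest. Thus, for almost all $t\ge t_1$,
\[
\tfrac{d}{dt}\osc(\bm v)\le-\alpha\kappa\osc(\bm v)+2\|\bm d\|_\infty.
\]
Integrate, using $\osc(\bm v(t_1))\le1$. Since $w_j=\w^\top\bm v$ is a convex combination of the entries of $\bm v$, we have $|a_{ij}-w_j|\le\osc(\bm v)$.
\end{proof}

In the rest of this subsection $M$ is fixed. If an assignment $\w^*$ satisfies $(I-M)\bm p(\w^*)=0$, then $A^*=\one\w^{*\top}$ is an equilibrium. Let $J$ be the Jacobian of~\eqref{eq:dyn} at $A^*$, acting on the tangent space $\{H:H\one=0\}$. Define
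\[
\Pi=I-\one\w^{*\top},\qquad \chi_i=\frac{x_i}{w_i^*}f'\Big(\frac{x_i}{w_i^*}\Big),\qquad Q=\diag(\w^*)(I-M)\diag(\bm\chi).
\]

\begin{lemma}[Linearization]\label{lem:jac}
The eigenvalues of $J$ are $-\alpha$ and the eigenvalues of $-\beta\Pi Q$ restricted to the range of $\Pi$. For $\w^*=\x$, the latter are the eigenvalues of $-\beta f'(1)\diag(\x)(I-M)$ with one zero removed.
\end{lemma}

\begin{proof}
Differentiating $\w^\top(I-A)=0$ and $\w^\top\one=1$ shows that the derivative of $\w$ in direction $H$ is $H^\top\w^*$. Put $\bm\omega(H)=\diag(\w^*)^{-1}H^\top\w^*$. This linear map is onto $\{\bm\omega:\w^{*\top}\bm\omega=0\}$, which is the range of $\Pi$. Its kernel has dimension $(n-1)^2\ge1$.

Since $\bm\phi$ vanishes at $A^*$, the derivative of $\bm d$ is $-\beta Q\bm\omega(H)$. Using $HA^*=0$, we get
\[
JH=\alpha(\one\w^{*\top}H-H)-\beta\diag\big(Q\bm\omega(H)\big)\Pi.
\]
Thus $JH=-\alpha H$ on the kernel of $\bm\omega$. The identity $\diag(\w^*)^{-1}\Pi^\top\diag(\w^*)=\Pi$ gives $\bm\omega(JH)=-\beta\Pi Q\bm\omega(H)$, which proves the first claim.

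For $\w^*=\x$ we have $Q=f'(1)\diag(\x)(I-M)$ and $Q\one=0$. As $\Pi$ projects along $\one$, the restriction of $\Pi Q$ is similar to the map induced by $Q$ on $\mathbb R^n/\operatorname{span}(\one)$.
\end{proof}

\begin{lemma}[Exceptional initial states]\label{lem:null}
Let $\mu\ge0$, and suppose that $J$ has an eigenvalue with real part greater than $-\mu$. Then $A^*$ has an open neighborhood $\mathcal U$ such that the following set has measure zero: the set of $A(0)$ for which $A(t)\in\mathcal U$ for all large $t$ and $\|A(t)-A^*\|=O(e^{-\mu t})$.
\end{lemma}

\begin{proof}
Matrices with a zero entry form a null set, so we consider only positive ones. On these, the time-one map $\mathcal T$ is a $C^1$ diffeomorphism onto its image, with derivative $e^J$ at $A^*$.

Split the tangent space into the spectral subspaces $Z^+\ne\{0\}$ and $Z^-$ for real parts $>-\mu$ and $\le-\mu$. Choose norms on them, and numbers $e^{-\mu}<a<b$, such that $|e^JH|\ge b|H|$ on $Z^+$ and $|e^JH|\le a|H|$ on $Z^-$. Set $|H|=\max\{|H^+|,|H^-|\}$. Let $\mathcal U$ be a ball around $A^*$ on which the derivative of $\mathcal T$ is within $(b-a)/2$ of $e^J$. If the difference $H$ of two points of $\mathcal U$ has $|H^+|\ge|H^-|$, then the difference $\tilde H$ of their images has
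\[
|\tilde H^+|\ge\tfrac{a+b}2\,|H^+|\ge|\tilde H^-|.
\]

Let $\mathcal N$ be the set of $A$ with $\mathcal T^k(A)\in\mathcal U$ for all $k\ge0$ and $|\mathcal T^k(A)-A^*|=O(e^{-\mu k})$. Since $(a+b)/2>e^{-\mu}$, iterating the last display shows that the difference of any two distinct points of $\mathcal N$ has $|H^+|<|H^-|$. So $\mathcal N$ is a Lipschitz graph over a subset of the proper subspace $Z^-$, and has measure zero. The set in the lemma lies in $\bigcup_k\mathcal T^{-k}(\mathcal N)$, which is also null.
\end{proof}

\emph{Proof of Theorem~\ref{thm:main}.} When studying a single trajectory we may assume $A(0)\succ0$, by Theorem~\ref{thm:finite}(i).

(i) By Lemma~\ref{lem:est}(i), Lemma~\ref{lem:avg}(i) applies to~\eqref{eq:eta}. Hence $V$, $\bm d$ and $\w-\x$ tend to zero. Lemma~\ref{lem:est}(ii) then gives $A(t)\to\one\x^\top$.

It follows that $b_{ik}(t)\to\beta f'(1)x_im_{ik}$. Consider~\eqref{eq:eta} on $\mathbb R^n/\operatorname{span}(\one)$, where $\osc$ is a norm. Its coefficient matrix converges to a matrix $K$ whose eigenvalues have real part at most $-\rho_w$. Given $\epsilon>0$, choose an inner product with $\langle\bm v,K\bm v\rangle\le(-\rho_w+\epsilon)|\bm v|^2$. Then $\frac{d}{dt}|\bm\eta|^2\le2(-\rho_w+2\epsilon)|\bm\eta|^2$ for large $t$. So $V$ has rate at least $\rho_w$, and so do $\bm d$ and $\w-\x$.

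Finally, for every $\kappa<1$ we have $A(t)\succeq\kappa\one\x^\top$ for large $t$. Lemma~\ref{lem:est}(ii) gives $\rate(A-\one\x^\top)\ge\min\{\alpha\kappa,\rho_w\}$. Let $\kappa\to1$.

(ii) By Lemma~\ref{lem:jac}, the Jacobian at $\one\x^\top$ has an eigenvalue with real part $-\rho$. If the rate exceeds $\rho$, then $\|A(t)-\one\x^\top\|=O(e^{-(\rho+1/k)t})$ for some integer $k\ge1$. For each $k$, Lemma~\ref{lem:null} confines such initial states to a null set.

(iii) We first show that $\w(t)\to\x$ forces $A(t)\to\one\x^\top$ exponentially. The equations~\eqref{eq:eta} for the nodes of one sink form an averaging system of their own. By Lemma~\ref{lem:avg}(i), these $\eta_i$ converge exponentially to a common limit. If $\w\to\x$, then $V\to0$, so the limit is the same number $\eta^*$ for all sinks. Lemma~\ref{lem:avg}(ii), applied to $\bm\eta-\eta^*\one$, shows that $V\to0$ exponentially. By Lemma~\ref{lem:est}, so does $A-\one\x^\top$.

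Now $G(M)$ has at least two sinks, so zero is an eigenvalue of the Jacobian at $\one\x^\top$ by Lemma~\ref{lem:jac}. Lemma~\ref{lem:null} with $\mu=1/k$, $k=1,2,\dots$, shows that exponential convergence to $\one\x^\top$ occurs only from a null set.\qed

\subsection{Proof for Theorem~\ref{thm:switch}}\label{app:switch}
Assume (i), and take $t_0$ as the origin of time. From $A(0)\succeq\kappa\one\x^\top$ we get $\kappa_0\ge\kappa$ and $\w(0)\succeq\kappa\x$, so $\gamma_0\le1/(\kappa x_{\min})$. Hence $\kappa_*$ and $\underline b$ have positive lower bounds, and $\bar b$ has an upper bound, independent of $t_0$ and of the solution. Lemma~\ref{lem:avg}(i), with threshold $\underline b\delta$, gives a uniform exponential bound on $V$. Lemma~\ref{lem:est} turns it into (ii). The last statement of the theorem follows from (ii) with $t_0=1$, since $A(1)\succ0$.

Conversely, suppose (i) fails. Let $\bar b=\beta\max_{1/2\le s\le2}sf'(s)$ and $\delta=1/(4n^2\bar b)$, and let $T>0$ be arbitrary. For some $t_0$, the graph $G_{t_0,T,\delta}$ has two distinct sinks $N_1,N_2$. Start from $A(t_0)=\one\w^\top$, where $w_i$ is proportional to $2x_i$ on $N_1$ and to $x_i$ elsewhere. Then $A(t_0)\succeq\frac12\one\x^\top$ and $V(t_0)=\log2$. By~\eqref{eq:eta}, almost everywhere,
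\[
\frac{d}{dt}\min_{i\in N_1}\eta_i\ge-\bar b\log2\sum_{i\in N_1,\ k\notin N_1}m_{ik}(t).
\]
So this minimum falls by at most $n^2\bar b\delta\log2=\frac14\log2$ on $[t_0,t_0+T]$. In the same way, $\max_{i\in N_2}\eta_i$ rises by at most $\frac14\log2$. Thus $V(t_0+T)\ge\frac12\log2$. Since $T$ is arbitrary and $V$ is small when $A$ is near $\one\x^\top$, statement (ii) fails for $\kappa=1/2$.\qed

\subsection{Proof for Theorem~\ref{thm:fail}}\label{app:fail}
As before, we may assume $A(0)\succ0$.

(i) We saw in the proof of Theorem~\ref{thm:main}(iii) that the $\eta_i$ of one sink converge exponentially to a common limit; that argument applies to every fixed $M$. Now use $w_i/w_k=(x_i/x_k)e^{\eta_i-\eta_k}$.

(ii) It suffices to show that $\w\to\w^*$ exponentially with $M\bm p(\w^*)=\bm p(\w^*)$. Then $\bm d\to0$ exponentially, and Lemma~\ref{lem:est}(ii) completes the proof. If every node lies in a sink, then $\bm\eta$ converges exponentially and $\bm p(\w^*)$ is constant on each sink, as required.

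If $f(s)=s^\theta$, put $v_i=e^{-\theta\eta_i}$. Then $\bm p=(\one^\top\bm y)^\theta\bm v$, and
\[
\dot v_i=-\theta v_id_i=\theta\beta a_{ii}p_i\sum_km_{ik}(v_k-v_i).
\]
The factors $\theta\beta a_{ii}p_i$ lie between two positive constants. On each sink, $\bm v$ converges exponentially to a positive constant. Let $v_i^*$ be the average of these constants, weighted by the probabilities that the Markov chain $M$ started at $i$ ends in each sink. Then $M\bm v^*=\bm v^*\succ0$, so $\bm v-\bm v^*$ solves the same averaging system as $\bm v$. By Lemma~\ref{lem:avg}(ii), $\bm v\to\bm v^*$ exponentially. Hence $\w$ converges exponentially, and $\bm p(\w^*)$ is a multiple of $\bm v^*$.

(iii) \emph{The example.} Take
\[
\x=\frac1{100}\begin{pmatrix}1/2\\3/2\\1\\1\\96\end{pmatrix},\qquad
\w^*=\frac1{100}\begin{pmatrix}1\\1\\1\\1\\96\end{pmatrix},\qquad
M=\begin{pmatrix}1&0&0&0&0\\0&1&0&0&0\\1/3&2/3&0&0&0\\0&0&1&0&0\\0&0&0&1/96&95/96\end{pmatrix},
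\]
and define $f$ by $f(0)=0$ and
\[
f'(s)=\begin{cases}60,&0\le s\le1/2,\\ 1+59(2-2s)^{58},&1/2\le s\le1,\\ 1,&s\ge1.\end{cases}
\]
The derivative is continuous, positive and non-increasing, so $f$ has the stated properties. We have $\bm p(\w^*)=(30,\,31.5,\,31,\,31,\,31)^\top=M\bm p(\w^*)$. Hence $A^*=\one\w^{*\top}$ is an equilibrium.

\emph{Instability.} Here $\bm\chi=(30,\,1.5,\,1,\,1,\,1)^\top$. The first two rows of $100\,Q\Pi$ vanish, and its lower right $3\times3$ block is
\[
K=\begin{pmatrix}1.1&0.1&9.6\\-1&1&0\\0&-1&1\end{pmatrix},\qquad \det(\zeta I+K)=\zeta^3+3.1\zeta^2+3.3\zeta+10.8.
\]
This cubic equals $0.57>0$ at $\zeta=-3.1$, so it has a real root below $-3.1$. Its roots sum to $-3.1$, so some root $\zeta$ has positive real part. The matrices $Q\Pi$ and $\Pi Q$ have the same nonzero eigenvalues, and the corresponding eigenvectors of $\Pi Q$ lie in the range of $\Pi$. By Lemma~\ref{lem:jac}, $\beta\zeta/100$ is an eigenvalue of $J$. Let $\mathcal U$ be the neighborhood given by Lemma~\ref{lem:null} for $\mu=0$.

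\emph{The only candidate limit.} Since $d_1=d_2=0$, the ratio $q=w_1/w_2$ is constant along every trajectory. Given $q$, the equation $\bm\phi=0$ says that
\[
w_1=qw_2,\qquad \frac{x_i}{w_i}=f^{-1}\Big(\frac13f\Big(\frac{x_1}{qw_2}\Big)+\frac23f\Big(\frac{x_2}{w_2}\Big)\Big)\quad(i=3,4,5).
\]
These formulas make each $w_i$ continuous in $(q,w_2)$ and strictly increasing in $w_2$, from $0$ to $\infty$. So exactly one assignment $\bar\w(q)$ satisfies them together with $\one^\top\w=1$. It is continuous in $q$, and $\bar\w(1)=\w^*$. Choose $\epsilon>0$ such that $\one\bar\w(q)^\top\in\mathcal U$ whenever $|q-1|<\epsilon$. By Lemma~\ref{lem:null}, for almost every $A(0)$ with $|q-1|<\epsilon$, the trajectory does not converge to $\one\bar\w(q)^\top$.

It remains to show that convergence of $\w$ and appraisal consensus each force $A(t)\to\one\bar\w(q)^\top$. By Theorem~\ref{thm:bound}, the $\omega$-limit set $\Omega$ of the trajectory is a nonempty compact invariant set of positive matrices.

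If $\w(t)$ converges, then $\w$ is constant on $\Omega$. By Theorem~\ref{thm:finite}(iii), all $d_i$ are equal on $\Omega$, and so they equal $d_1=0$. Thus $\w(t)\to\bar\w(q)$ and $\bm d\to0$. Lemma~\ref{lem:est}(ii) gives $A(t)\to\one\bar\w(q)^\top$.

If the team reaches appraisal consensus, every matrix in $\Omega$ has the form $\one\w^\top$. By invariance, the vector field $D(I-\one\w^\top)$ at such a matrix also has equal rows. Its first row is zero, and no row of $I-\one\w^\top$ is zero, so $D=0$. Hence $\Omega=\{\one\bar\w(q)^\top\}$.\qed

\end{document}
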